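# A CHAIN-RULE PROOF OF RECOVERY FOR TANGENT-ALIGNED QUADRATIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tangent-aligned quadratic regression estimates a tangent space by fitting an orthogonal frame together with a quadratic normal graph. Its recovery theorem bounds the error of every feasible output by a multiple of $h^2+\sigma/h+\sqrt{L_N}/h$, where $h$ is the neighborhood scale, $\sigma$ the noise level, and $L_N$ the attained loss. We give a short, self-contained proof that includes the objective-gap and Hölder versions. The residual map of any candidate, restricted to the osculating paraboloid of the manifold, has a derivative at the origin whose norm is the projector error divided by $\sqrt2$. The design condition bounds this derivative by the sampled residuals. The proof needs no Grassmann chart and no expansion of the fitted polynomial in a second frame. It also shows that the localization and normal-noise hypotheses can be deleted.

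## 1 INTRODUCTION

Local polynomial fits recover tangent spaces from point samples while accounting for curvature (Cazals & Pouget, 2005; Aamari & Levrard, 2019). When the frame is fitted too, predictors and responses both rotate with it, and both carry noise. The manuscript *Tangent-Aligned Quadratic Regression for Tangent Space Estimation* (Anonymous, 2026), called TAQR below, proves its main result, Theorem 3.1, by following these effects through a chart around the true tangent. This leads to a question: *how much must be computed about a rotated fit in order to bound its tangent error?*

The general strategy goes back to Aamari & Levrard (2019). One approximates the residual by a polynomial in the true tangent coordinates and reads the error from its linear coefficient. Their proof and that of TAQR construct this polynomial by substitution and regrouping. We keep the strategy and remove that calculation.

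The argument uses two quadratic maps. The residual map $f$ vanishes on the fitted surface, and $\gamma$ parametrizes the true osculating paraboloid. The required polynomial is the Taylor polynomial of $f\circ\gamma$. Only its linear coefficient matters, and the chain rule supplies it. For the true frame and curvature, $f\circ\gamma$ is identically zero, which settles the objective-gap statement.

This note makes three contributions:

1. **A short proof.** All assertions of TAQR Theorem 3.1 follow from the mean value inequality, Taylor's theorem, the chain rule, and a trace identity.
2. **Fewer hypotheses.** The bound holds for every frame and for bounded noise in any direction, including at the anchor. Its constants have no explicit dependence on dimension.
3. **Scope of the argument.** The same proof gives the general-radius and direct-separation variants in TAQR. An example shows that the remaining bound on fitted curvature cannot also be deleted.

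## 2 PROBLEM SETUP AND NOTATIONS

Let $1\le d<D$ and $m=D-d$. A frame is a matrix $P=[P_1\mid P_2]\in O(D)$ with $P_1\in\mathbb R^{D\times d}$, and its projector is $\Pi(P)=P_1P_1^\top$. Fix a frame $P^*$ whose first block spans the tangent space at the clean anchor $x_0^*$, and set $\Pi^*=\Pi(P^*)$. Unmarked norms are Euclidean for vectors and operator norms for linear and multilinear maps.

Over the tangent ball of radius $H$, the manifold is the graph of a $C^2$ map $g$ with values in $\mathbb R^m$, $g(0)=0$, and $Dg(0)=0$. We observe the anchor $x_0=x_0^*+\xi_0$ and $N$ noisy points of this graph. Their displacements from $x_0$ are

$$u_i=P_1^*t_i+P_2^*g(t_i)+\xi_i-\xi_0,\qquad \|t_i\|\le h\le H,\qquad \|\xi_0\|,\|\xi_i\|\le\sigma\le h, \tag{1}$$

with $h>0$. No distributional assumption is made. For some $0<\alpha\le1$, assume throughout the ball that

$$\|D^2g(t)-D^2g(0)\|\le L_{2,\alpha}\|t\|^\alpha. \tag{2}$$

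A Hessian with Lipschitz constant $L_3$ satisfies (2) with $\alpha=1$ and $L_{2,1}=L_3$.

## 3 RESIDUAL MAPS FOR TANGENT ESTIMATION

### 3.1 Quadratic regression and its constraints

For symmetric $d\times d$ matrices $Q=(Q_1,\dots,Q_m)$, put

$$\mathcal Q_Q(s)=\tfrac12\big(s^\top Q_ks\big)_{k=1}^m,\qquad \mathfrak Q_K=\Big\{Q:\sum_k\|Q_k\|_F^2\le K^2\Big\}.$$

The true coefficients are $Q_k^*=D^2g_k(0)$. A candidate $(P,c,Q)$, with intercept $c\in\mathbb R^m$, has residual map and loss

$$f(u)=P_2^\top u-c-\mathcal Q_Q(P_1^\top u),\qquad L_N(P,c,Q)=\frac1N\sum_{i=1}^N\|f(u_i)\|^2. \tag{3}$$

TAQR minimizes this loss over $c$, over $Q\in\mathfrak Q_K$, and over a set $\mathcal F$ of frames defined by a Gram threshold and a trust region. Here $\mathcal F$ may be any set of frames.

### 3.2 From the design condition to recovery bounds

Choose a Frobenius-orthonormal basis $(E_j)$ of the symmetric $d\times d$ matrices. The augmented design is $\Psi_h=[\Phi_h\mid L_h]$. Row $i$ of $\Phi_h$ consists of $1$ and the numbers $t_i^\top E_jt_i/(2h^2)$, and row $i$ of $L_h$ is $t_i^\top/h$. The design condition of TAQR is

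$$N^{-1}\Psi_h^\top\Psi_h\succeq\mu I,\qquad\mu>0. \tag{4}$$

**Theorem 3.1 (Recovery without localization).** *Assume (1), (2), (4), and $Q^*\in\mathfrak Q_K$. There is a constant $C$, depending only on $K,L_{2,\alpha},\alpha,H$, with the following properties.*

*(a) Every $(P,c,Q)\in O(D)\times\mathbb R^m\times\mathfrak Q_K$ satisfies*

$$\|\Pi(P)-\Pi^*\|_F\le\sqrt{\frac2\mu}\left\{C\Big(h^{1+\alpha}+\frac\sigma h\Big)+\frac{\sqrt{L_N(P,c,Q)}}h\right\}. \tag{5}$$

*(b) Suppose also that $P^*\in\mathcal F$ and that $L_N(P,c,Q)$ exceeds the infimum of $L_N$ over $\mathcal F\times\mathbb R^m\times\mathfrak Q_K$ by at most $\Delta_{\rm opt}\ge0$. Then (5) holds with $\Delta_{\rm opt}$ in place of $L_N(P,c,Q)$ and $2C$ in place of $C$.*

The complete proof is in Appendix A.2.

**Relation to the original statement.** Part (a) with $\alpha=1$ gives inequality (10) of TAQR Theorem 3.1. Part (b) gives its objective-gap assertion, and general $\alpha$ gives its $C^{2,\alpha}$ assertion.

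The original theorem further assumes that the noise is normal to the manifold and that every feasible subspace is the graph of a matrix of norm at most $1/2$ over the true tangent. Neither assumption is used here. Part (a) also dispenses with membership of $P$ and $P^*$ in $\mathcal F$.

## 4 COMPARISON OF PROOFS

TAQR obtains its theorem from its Corollary C.39. Table 1 lists the ingredients of that derivation and their counterparts here. The first two rows are common to both proofs, and the simplification lies in the other four.

Table 1: Ingredients of the two proofs. Numbered items refer to TAQR.

| Task | TAQR | This note |
|---|---|---|
| Approximate $g$ | Taylor remainder (Propositions C.8, C.9) | Same |
| Use the design | Coefficient bound (Lemma C.24) | Same |
| Represent the candidate | Chart with two inverse matrix square roots (equations 32–35) and change of bases (Theorem C.14) | Not needed |
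| Find the linear term | Tilted-frame decomposition (Lemma C.36) | Two derivative bounds and the chain rule |
| Pass to projector error | Principal angles (Lemma C.35) and an eigenvalue bound for a chart factor | Trace identity |
| Bound the loss at the truth | Noise decomposition and oracle residual (Propositions C.10, C.13) | $f\circ\gamma=0$ |

The comparison also explains why localization disappears. The singular values of TAQR's chart matrix are tangents of principal angles, so they are comparable to projector error only away from right angles. The derivative of $f\circ\gamma$ at zero measures projector error exactly at every frame.

## 5 RELATED WORK

**Joint polynomial fitting.** Apart from TAQR, the closest argument is that of Aamari & Levrard (2019, Lemma 3 and Theorem 2), adapted by Aamari, Berenfeld & Levrard (2023, Lemma A.3). It expands each fitted tensor binomially in the noise, inserts a polynomial expansion of the manifold, and collects terms by degree. That argument already identifies $(I-\Pi)\Pi^*$ as the linear coefficient, compares against the true parameters, and needs no localization. These ideas are theirs.

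Their Theorem 2 concerns exact minimizers without an intercept, under random sampling at small scales, so it does not state the result considered here. Relative to an adaptation of their proof, our saving is the tensor calculation, which two derivative bounds replace. This is a smaller saving than the one in Table 1, and their calculation treats all degrees. Cazals & Pouget (2005) and Cheng & Chiu (2016) obtain second-order tangent accuracy for other quadratic fits.

**Derivatives from sampled values.** It is classical that a smooth function which is small on a well-distributed set has a small derivative. This principle underlies gradient bounds for regression models in derivative-free optimization (Conn, Scheinberg & Vicente, 2008) and estimates for functions with scattered zeros (Narcowich, Ward & Wendland, 2005). We apply it to $f\circ\gamma$ and prove the instance that we need.

## 6 DISCUSSION AND LIMITATIONS

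Tangent recovery for this estimator reduces to a fixed-design derivative bound. Predictor noise, response noise, anchor noise, and the graph remainder enter through one number, the distance from $u_i$ to $\gamma(t_i)$.

The design condition remains a hypothesis, as it is in TAQR. The bound is informative only when $h^{1+\alpha}+\sigma/h$ is small relative to $\sqrt\mu$. This is consistent with TAQR Example C.45, where a wrong orientation has lower loss once the noise variance exceeds the tangential variance. We do not reprove TAQR's separate results on sampling, exact quadratic reproduction, or the optimization landscape.

**Future work.** Averaging centered noise might improve the term $\sigma/h$. Such an argument would have to control the bias caused by selecting neighbors through noisy distances.

## AI USE STATEMENT

This note, including its proofs, was written by an AI model. It has not been formally verified.

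## REPRODUCIBILITY STATEMENT

Sections 2 and 3 give all hypotheses, and Appendix A gives all proofs. No claim relies on computation.

## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Organization and assumptions

Section A.2 proves Theorem 3.1 under its stated hypotheses and invokes no result from the references. Sections A.3 and A.4 are complements, and the proof does not depend on them.

### A.2 Tangent recovery

*Proof of Theorem 3.1.* Fix a candidate and consider

$$f(u)=P_2^\top u-c-\mathcal Q_Q(P_1^\top u),\qquad \gamma(t)=P_1^*t+P_2^*\mathcal Q_{Q^*}(t).$$

Since $Q,Q^*\in\mathfrak Q_K$, both maps have constant second derivatives of norm at most $K$. Also $Df(0)=P_2^\top$ and $D\gamma(0)=P_1^*$. Hence $\|Df(u)\|\le1+K\|u\|$ and $\|D\gamma(t)\|\le1+K\|t\|$. Let $p$ be the degree-two Taylor polynomial of $f\circ\gamma$ at zero.

*The slope of $p$ measures the tangent error.* The chain rule gives $Dp(0)=P_2^\top P_1^*$. With $\Pi=\Pi(P)$,

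$$\|Dp(0)\|_F^2=\operatorname{tr}\big((I-\Pi)\Pi^*\big)=d-\operatorname{tr}(\Pi\Pi^*)=\tfrac12\|\Pi-\Pi^*\|_F^2.$$

The values of the component $p_k$ at $t_1,\dots,t_N$ form a vector $\Psi_h\theta_k$, where the last $d$ entries of $\theta_k$ are $h\nabla p_k(0)$. Applying (4) and summing over $k$ gives

$$\frac1N\sum_i\|p(t_i)\|^2\ \ge\ \mu h^2\|Dp(0)\|_F^2\ =\ \frac{\mu h^2}2\|\Pi-\Pi^*\|_F^2. \tag{6}$$

*The values of $p$ are close to the residuals.* By (2) and Taylor's theorem, $\|g(t_i)-\mathcal Q_{Q^*}(t_i)\|\le R_h:=L_{2,\alpha}h^{2+\alpha}/2$. Thus (1) gives $\|u_i-\gamma(t_i)\|\le\varepsilon:=R_h+2\sigma$. Both points have norm at most $r:=h+Kh^2/2+\varepsilon$, so the mean value inequality yields

$$\|f(u_i)-f(\gamma(t_i))\|\le(1+Kr)\varepsilon. \tag{7}$$

Because $f$ and $\gamma$ are quadratic, $(f\circ\gamma)'''=3D^2f[\gamma',\gamma'']$ along any unit-speed ray from zero. This has norm at most $3K^2(1+Kh)$ for $\|t\|\le h$, so Taylor's theorem yields

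$$\|f(\gamma(t_i))-p(t_i)\|\le\tfrac12K^2(1+Kh)h^3. \tag{8}$$

Let $E$ be the sum of the right sides of (7) and (8). By (6) and the triangle inequality for the root-mean-square norm,

$$\sqrt{\mu/2}\;h\,\|\Pi-\Pi^*\|_F\le\sqrt{L_N(P,c,Q)}+E. \tag{9}$$

Since $\sigma\le h\le H$, the radius $r$ is bounded in terms of $K,L_{2,\alpha},\alpha,H$, and $h^3\le H^{1-\alpha}h^{2+\alpha}$. Therefore $E\le C(h^{2+\alpha}+\sigma)$, which proves (a).

For (b), the candidate $(P^*,0,Q^*)$ is feasible and has $f\circ\gamma=0$. By (7), its loss is at most $E^2$. An output with gap at most $\Delta_{\rm opt}$ therefore satisfies $\sqrt{L_N(P,c,Q)}\le E+\sqrt{\Delta_{\rm opt}}$. Substituting this into (9) proves (b). □

### A.3 Direct separation and general radius

**Remark (Direct separation).** Let $\mathsf P_\Phi$ be the orthogonal projector onto the column space of $\Phi_h$, and put $S_{\rm lin}=N^{-1}L_h^\top(I-\mathsf P_\Phi)L_h$. If $b$ consists of the last $d$ entries of $\theta$, then

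$$N^{-1}\|\Psi_h\theta\|^2\ge N^{-1}\|(I-\mathsf P_\Phi)L_hb\|^2=b^\top S_{\rm lin}b.$$

Thus (6), and with it the theorem, holds under the weaker condition $S_{\rm lin}\succeq\mu I$. This is the variant that TAQR notes after its Theorem 3.1.

**Remark (General radius and bare $C^2$ regularity).** Inequality (9) and the bound $L_N(P^*,0,Q^*)\le E^2$ hold for any bound $R_h$ on the graph remainder. They do not use $\sigma\le h$. With $w=Kh^2/2+\varepsilon$, the definition of $E$ gives

$$E\le\varepsilon+Khw+2Kw^2.$$

The error term in TAQR equation (38) can be written as

$$\mathcal E=\varepsilon+Khv+\tfrac12Kv^2,\qquad v=\tfrac14Kh^2+\tfrac12R_h+2\sigma\ge\tfrac12w.$$

Hence $E\le16\,\mathcal E$, and both inequalities of TAQR Corollary C.39 follow with an absolute constant.

### A.4 Why the fitted curvature must remain bounded

**Example A.1 (A perpendicular fit with zero loss).** Take $d=m=1$, $g=0$, $P^*=I_2$, $H=1$, $\sigma=h^3$, and $\xi_0=0$. For $i=1,2,3$, set

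$$z_i=i/3,\qquad t_i=hz_i,\qquad \xi_i=(0,\sigma\sqrt{z_i})^\top.$$

The $z_i$ are distinct, so (4) holds with some $\mu>0$ independent of $h$. Consider the candidate with $P_1=(0,1)^\top$, $P_2=(1,0)^\top$, $c=0$, and $Q=2h/\sigma^2$. Its residuals are

$$f(u_i)=hz_i-\tfrac12Q\sigma^2z_i=0.$$

Its projector error is $\sqrt2$, whereas for fixed $K$ and $\alpha=1$ the right side of (5) is $O(h^2)$ as $h\to0$. The hypothesis $Q\in\mathfrak Q_K$ therefore cannot be removed from Theorem 3.1(a).
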